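# The Worst-Case Error of the Bernoulli Variance Profile Approximation in Asynchronous CDMA

Claude

*Autonomous unpublished manuscript*

**Abstract**—Consider a large chip-synchronous CDMA system with independent random chips, uniform delays independent of the received powers, and an observation window of $T\ge1$ symbols. The asymptotic eigenvalue moments (AEM) of its channel matrix become explicit if the zeros of each column are spread at random over that column. For $T=1$, Hwang proposed this replacement and found that it barely changes the low-order AEM. In this paper, its worst-case error over all loads and fading laws is determined. The supremum of the capacity error is $\log\pi-1$ nats per chip for $T=1$. Over all $T$ it is $\log2\pi-\gamma-\frac12$, where $\gamma$ is Euler's constant, and this value is approached as the window grows. The error in the MMSE output SINR is unbounded. For fixed $T$ and total SNR at most $\rho$, the largest ratio of the true SINR to its approximation has exact order $\rho^{T/(T+2)}/\log\rho$. Equal-power systems with a square or nearly square channel matrix are extremal in both problems.

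**Index Terms**—Random matrix, variance profile, asynchronous CDMA, asymptotic eigenvalue moments, effective interference.

## I. Introduction

Consider the channel $\mathbf y=\mathbf H\mathbf x+\mathbf n$ obtained by observing a symbol-asynchronous code division multiple access (CDMA) system for $T$ symbol periods. A column of $\mathbf H$ is nonzero only on the chips occupied by its symbol. For the one-shot window $T=1$, Hwang [1, Theorem 5] expressed the asymptotic eigenvalue moments (AEM) of $\mathbf H\mathbf H^\dagger$ as sums of multidimensional integrals. The integrals disappear if each column is given a Bernoulli variance profile with the same proportion of zeros [1, Theorem 6]. For the moments used in receiver design, the errors reported at orders 2, 4, 6 and 8 are 0.02%, 0.22%, 0.90% and 1.78%.

These figures suggest that the replacement might admit a uniform guarantee. We find the best possible guarantee for two quantities that the AEM are used to compute.

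- For capacity, the worst-case error is about $0.209$ bit per chip when $T=1$. As $T\to\infty$ it tends to about $1.097$ bits per chip, although the error at any fixed signal-to-noise ratio (SNR) tends to zero.
- For the signal-to-interference-plus-noise ratio (SINR) of the linear minimum mean-square-error (MMSE) receiver, no constant factor can be guaranteed. With equal powers and load $T/(T+1)$, the true SINR has order $\mathrm{SNR}^{(T+1)/(T+2)}$. The approximation has order $\sqrt{\mathrm{SNR}\log\mathrm{SNR}}$.

The closest earlier works are the following. Kiran and Tse [2] characterized the one-shot MMSE SINR by a functional equation, and they obtained lower bounds from a scalar effective interference equation. The Bernoulli profile leads to the same scalar equation, so our SINR theorems also measure how loose their bound can be. Cottatellucci, Debbah and Müller [3] gave an algorithm for the limiting SINR with any finite window. To our knowledge, neither the sharp error bounds nor the growth rate at the critical load was known. Krüger and Renfrew [4] classified the spectral singularities at the origin for profiles with finitely many blocks. We compare our exponent with theirs in Section V.

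Section II gives the model and its known limit equations. Capacity is treated in Section III, and SINR in Section IV. Section V contains two applications, and Section VI concludes. The main proofs are in the appendices.

## II. Preliminaries

Logarithms are natural. We write $A\lesssim B$ if $A/B$ is bounded by a constant depending only on $T$, and $A\asymp B$ if also $B\lesssim A$.

**Definition 1 (Asynchronous Profile).** There are $K$ users with spreading gain $N$, where $K/N\to\alpha>0$. The noise has unit variance. The received powers are i.i.d. copies of $M\ge0$, and the total SNR is $\rho=\alpha\mathrm E\{M\}\in(0,\infty)$. Delays are whole numbers of chips, i.i.d. uniform over one symbol and independent of the powers. All chips of all symbols are independent and uniform on $\{\pm1/\sqrt N\}$.

Time is measured in symbols, and the window is $[0,T]$ for a real $T\ge1$. A symbol ending at time $y\in(0,T+1)$ contributes to $\mathbf H$ a column supported on
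$$I_y=[y-1,y]\cap[0,T],\qquad \ell(y):=|I_y|=\min\{y,1,T+1-y\}.\qquad\blacksquare$$

The matrix is asymptotically square at the *critical load* $\alpha_T=T/(T+1)$.

**Definition 2 (Bernoulli Profile).** Each column keeps its power, but its support is redrawn. Every chip of the window is included independently with probability $\ell(y)/T$. $\blacksquare$

For $T=1$, these are the two profiles compared in [1, Sections IV and V-B].

Unless limits are shown, integrals in $x$ run over $[0,T]$ and integrals in $y$ over $[0,T+1]$. Thus $\int\ell\,dy=T$ and $\int\log\ell\,dy=-2$. Define
$$L(s)=\alpha\mathrm E\{\log(1+Ms)\},\qquad \psi(s)=sL'(s)=\alpha\mathrm E\Big\{\frac{Ms}{1+Ms}\Big\}.\tag{1}$$
Both functions are strictly increasing and concave, and $0<L'\le\rho$. Let $\mathcal P$ be the set of continuous, strictly positive functions on $[0,T]$, extended by zero outside. For $f\in\mathcal P$, put
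$$D_f(y)=\int_{I_y}f\,dx,\qquad \Phi(f)=\frac1T\int(f-1-\log f)\,dx+\frac1T\int L(D_f)\,dy.\tag{2}$$

We use the following known consequences of Girko's theorem [5]; see [6, Section 2.3], and also [2] for $T=1$. Suppose that $M$ is bounded, and let $w\in\mathcal P$ solve
$$\frac1{w(x)}=1+\int_x^{x+1}L'(D_w(y))\,dy.\tag{3}$$
Under Definition 1, the eigenvalue distribution of $\mathbf H\mathbf H^\dagger$ converges to a compactly supported law $F$ with
$$\int\frac{dF(\lambda)}{1+\lambda}=\frac1T\int w\,dx,\qquad \mathcal C:=\int\log(1+\lambda)\,dF(\lambda)=\Phi(w).\tag{4}$$
As in [1], we call $\mathcal C$ the capacity. A symbol with power $p$ and end time $y$ has limiting MMSE SINR $pD_w(y)$.

Under Definition 2, the variances are constant along each column. The same statements then hold with $w$ replaced by the constant $c$ that solves
$$Tc+\int\psi(c\ell)\,dy=T.\tag{5}$$
This is the effective interference equation of [2]. We write $F_{\rm B}$ for the limit law and $\mathcal C_{\rm B}=\Phi(c)$ for the capacity. A *complete* symbol, meaning one with $y\in[1,T]$, has approximate SINR $pc$.

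For unbounded $M$, such as Rayleigh fading, we take $\Phi(w)$, $\Phi(c)$, $pD_w$ and $pc$ as the definitions. Our proofs use only (1)–(5) and $\rho<\infty$. The extremal examples have constant $M$, so every supremum below is also approached, or attained in order, by bounded $M$.

Throughout, we write
$$D=D_w,\qquad W(t)=\int_{-\infty}^tw\,dx,\qquad S=W(T).$$

**Lemma 1.**

1. Equation (3) has exactly one solution in $\mathcal P$. It is continuously differentiable, satisfies $(1+\rho)^{-1}\le w\le1$, and minimizes $\Phi$ over $\mathcal P$.
2. The functions $w$ and $D$ are symmetric about $T/2$ and $(T+1)/2$, respectively, and nondecreasing up to these points. In particular $D(y)\ge W(\ell(y))$, with equality when $\ell(y)<1$.
3. Equation (5) has exactly one positive solution. It satisfies $(1+\rho)^{-1}\le c<1$.

*Proof:* See Appendix A. $\blacksquare$

## III. Worst-Case Error in Capacity

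Lemma 1 gives $\mathcal C\le\mathcal C_{\rm B}$ at once. To bound the difference from above, define
$$J(f)=\frac1T\int\log f\,dx-\frac1{T+1}\int\log\frac{D_f}{\ell}\,dy,\qquad \Delta_T=\sup_{f\in\mathcal P}J(f).\tag{6}$$
The functional $J$ involves neither the load nor the fading law, and it is unchanged when $f$ is scaled.

**Theorem 1.** For every $T\ge1$, every load, and every law of $M$ with $0<\rho<\infty$,
$$0\le\mathcal C_{\rm B}-\mathcal C\le\min\Big\{\Delta_T,\ \frac{\log(1+\rho)}{T+1}\Big\}.\tag{7}$$
If $\alpha=\alpha_T$ and $M\equiv p$, then $\mathcal C_{\rm B}-\mathcal C\to\Delta_T$ as $p\to\infty$.

*Proof:* See Appendix B. $\blacksquare$

Thus $\Delta_T$ is exactly the worst-case error for window length $T$. It is evaluated next for $T=1$, and to within $1/T$ in general.

**Theorem 2.** Let $\gamma$ be Euler's constant, and put $\Delta_\infty=\log2\pi-\gamma-\frac12=0.7606\ldots$ Then
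$$\Delta_1=\log\pi-1=0.1447\ldots,$$
and for every $T\ge1$,
$$\Delta_\infty-\frac2{T+1}\le\Delta_T\le\Delta_\infty-\frac2{T+1}+\log\Big(1+\frac1T\Big)<\Delta_\infty.\tag{8}$$
Consequently, the supremum of $\mathcal C_{\rm B}-\mathcal C$ over all windows, loads and fading laws is $\Delta_\infty$.

*Proof:* See Appendix C. $\blacksquare$

The constant $\Delta_\infty$ arises as the area under the Cramér rate function of the uniform distribution on $[0,1]$.

## IV. Worst-Case Error in SINR

The SINR depends on how fast $D$ decays toward the ends of the window. The next estimate controls this decay uniformly in the load and the fading law.

**Lemma 2.** With $b=1/(4T^{T+1})$,
$$bS\,\ell(y)^{T+1}\le D(y)\le S,\qquad 0\le y\le T+1.\tag{9}$$

*Proof:* See Appendix D. $\blacksquare$

**Theorem 3.** Let $T\ge1$, $M\equiv p\ge1$, and $\alpha=\alpha_T+\delta$ with $0\le\delta\le1$. For $y\in[1,T]$, the true and approximate SINRs satisfy
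$$pD(y)\asymp pS\asymp\min\big\{p^{(T+1)/(T+2)},\ \delta^{-(T+1)}\big\},\tag{10}$$
$$pc\asymp\min\big\{\sqrt{p\log2p},\ \delta^{-1}\log(2/\delta)\big\}.\tag{11}$$
The second entry of each minimum is read as $+\infty$ when $\delta=0$.

*Proof:* See Appendix E. $\blacksquare$

The ratio of (10) to (11) has its largest order slightly above the critical load, at $\delta=p^{-1/(T+2)}$. No other load or fading law gives a larger order.

**Theorem 4.** Fix $T\ge1$. Let $R_T(\rho)$ be the supremum of $D(y)/c$ over $y\in[1,T]$ and over all loads and fading laws with total SNR at most $\rho$. Then
$$R_T(\rho)\asymp\frac{\rho^{T/(T+2)}}{\log\rho},\qquad\rho\ge2.\tag{12}$$

*Proof:* See Appendix E. $\blacksquare$

For the one-shot system of [1], the order is $\rho^{1/3}/\log\rho$. As $T$ grows, the exponent approaches that of the trivial bound $R_T(\rho)\le1+\rho$, which follows from Lemma 1.

## V. Applications

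### A. Capacity Computed from Moments

Suppose that $M$ is bounded and that the Gauss quadrature method of [1, Section V-A] is run on the Bernoulli AEM. Since $F_{\rm B}$ has compact support, the output converges to $\mathcal C_{\rm B}$ as more moments are used. Theorems 1 and 2 therefore give the worst-case error that remains with infinitely many moments. By (7), an error of $\varepsilon$ nats requires $1+\rho\ge e^{\varepsilon(T+1)}$. A longer window thus moves the worst case to a higher SNR.

### B. Small Eigenvalues at the Critical Load

**Corollary 1.** Let $T\ge1$, $\alpha=\alpha_T$ and $M\equiv1$. For $0<\lambda\le1$, the limiting distribution functions satisfy
$$F(\lambda)\asymp\lambda^{1/(T+2)},\qquad F_{\rm B}(\lambda)\lesssim\sqrt{\lambda\log(2/\lambda)}.$$

*Proof:* Put $s=1/(T+2)$ and $\eta(p)=\int(1+p\lambda)^{-1}dF(\lambda)$. Applying (4) and (10) to $\sqrt p\,\mathbf H$ gives $\eta(p)\asymp p^{-s}$ for $p\ge1$. Hence $F(\lambda)\le2\eta(1/\lambda)\lesssim\lambda^s$, and this bound is trivial for $\lambda>1$. The bound on $F_{\rm B}$ follows in the same way from (11). For $k\ge1$,
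$$\eta(p)=\int_0^\infty\frac{F(t/p)}{(1+t)^2}\,dt\le F(k/p)+O(p^{-s}k^{s-1}).$$
A sufficiently large $k=k(T)$ now gives $F(k/p)\gtrsim p^{-s}$. $\blacksquare$

For profiles with finitely many blocks and no atom at zero, the singular value density behaves as $t^{-n/(n+2)}$ for an integer $n\ge0$ [4, Theorem 2.8]. This corresponds to $F(\lambda)\asymp\lambda^{1/(n+2)}$. The asynchronous profile obeys the same rule for $F$, with the real number $T$ in place of $n$. A different family with a continuous parameter is given by the triangular ensembles in [7].

## VI. Conclusions

For uniform delays, we have determined how much accuracy can be lost by replacing the asynchronous profile with a Bernoulli profile. The capacity error has a sharp uniform bound. The SINR ratio can grow as a power of the SNR, and its exact worst-case order was found for each $T$. Both extremes occur at high SNR near the critical load, so they are consistent with the small errors in low-order moments reported in [1]. We make no claim against the fixed-rank receiver designed there. The dependence on $T$ of the implied constants in Section IV has not been optimized.

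## Appendix A: Proof of Lemma 1

Let $\mathcal Tf$ be the reciprocal of the right-hand side of (3), evaluated at $f$. The map $\mathcal T$ preserves order, and $(1+\rho)^{-1}\le\mathcal Tf\le1$. Hence $\mathcal T^n1$ decreases to a limit $w$, which solves (3) by dominated convergence. Since $D_w$ is continuous, $w$ is continuously differentiable.

Suppose that $f$ is symmetric about $T/2$ and nondecreasing on $[0,T/2]$. Then $D_f$ is symmetric about $(T+1)/2$, and $D_f'(y)=f(y)-f(y-1)\ge0$ almost everywhere to the left of that point. Therefore $1/\mathcal Tf$ is symmetric, and its derivative $L'(D_f(x+1))-L'(D_f(x))$ is nonpositive for $x\le T/2$. Induction and passage to the limit give the stated shapes. The last assertion of Part 2 follows from $D=W$ on $[0,1]$ and $D\ge D(1)$ on $[1,T]$.

Since $\psi$ increases, $L(e^t)$ is convex in $t$. Thus
$$L(s')-L(s)\ge\psi(s)\log(s'/s).\tag{13}$$
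Write any $f\in\mathcal P$ as $we^h$. Jensen's inequality gives
$$\log\frac{D_f(y)}{D_w(y)}\ge\frac1{D_w(y)}\int_{I_y}wh\,dx.\tag{14}$$
By (13), (14), Fubini's theorem and (3),
$$\int[L(D_f)-L(D_w)]\,dy\ge\int(1-w)h\,dx.$$
Hence $T[\Phi(f)-\Phi(w)]\ge\int w(e^h-1-h)\,dx$. Every solution of (3) is therefore a strict minimizer, and the solution is unique.

The left-hand side of (5) is continuous and increasing in $c$. It lies in $(Tc,(1+\rho)Tc]$, which proves Part 3.

## Appendix B: Proof of Theorem 1

### A. Upper Bound

Put $q(y)=\psi(c\ell(y))$. By (5), its average over $[0,T+1]$ is $\bar q=\alpha_T(1-c)$. From $w-c\ge c\log(w/c)$ and (13) with $s=c\ell$, we obtain
$$T(\mathcal C_{\rm B}-\mathcal C)\le(1-c)\int\log\frac wc\,dx-\int q\log\frac D{c\ell}\,dy.\tag{15}$$
We show that replacing $q$ by $\bar q$ can only increase the right-hand side.

Define $\ell_0>0$ by $\psi(c\ell_0)=\bar q$. The average of $\ell$ is $T/(T+1)$ and $\psi$ is concave, so
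$$\ell_0\le T/(T+1)\le\min\{1,T/2\}.$$
Let $A(t)=W(t)/t$. By Lemma 1, $A$ is nondecreasing on $(0,T/2]$, and $A(T/2)=S/T$. For $t\in[T/2,T]$, symmetry gives $W(t)=S-W(T-t)\ge tS/T$. Thus $A(t)\le A(\ell_0)$ for $t\le\ell_0$, and $A(t)\ge A(\ell_0)$ for $\ell_0\le t\le T$.

By Part 2 of Lemma 1, it follows that $D/\ell\le A(\ell_0)$ where $\ell<\ell_0$, and $D/\ell\ge A(\ell_0)$ where $\ell\ge\ell_0$. Consequently
$$(q-\bar q)\log\frac{D}{A(\ell_0)\,\ell}\ge0\quad\text{on }(0,T+1).$$
Since $\int(q-\bar q)\,dy=0$, this gives $\int(q-\bar q)\log(D/(c\ell))\,dy\ge0$. Now (15) yields
$$0\le\mathcal C_{\rm B}-\mathcal C\le(1-c)J(w/c)\le J(w)\le\Delta_T.$$

For the other bound, let $f=(1+\rho)w$, so that $0\le\log f\le\log(1+\rho)$. Jensen's inequality and $\ell\le1$ give $\log(D_f/\ell)\ge\int_{I_y}\log f\,dx$. Integrating in $y$, we obtain
$$J(w)=J(f)\le\Big(\frac1T-\frac1{T+1}\Big)\int\log f\,dx\le\frac{\log(1+\rho)}{T+1}.$$

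### B. Sharpness

Let $\alpha=\alpha_T$ and $M\equiv p$. Since $L(s)\ge\alpha_T\log(ps)$,
$$\mathcal C_{\rm B}\ge-1-\log c+\frac1{T+1}\int\log(pc\ell)\,dy=\log p-1-\frac2{T+1}.$$
For fixed $f\in\mathcal P$, monotone convergence of $\log(p^{-1/2}+D_f)$ gives
$$\mathcal C\le\Phi(p^{-1/2}f)=\log p-1-\frac2{T+1}-J(f)+o(1).$$
Hence $\liminf_{p\to\infty}(\mathcal C_{\rm B}-\mathcal C)\ge J(f)$. Taking the supremum over $f$ completes the proof.

## Appendix C: Proof of Theorem 2

We work with
$$J_0(f)=J(f)+\frac2{T+1}=\frac1T\int\log f\,dx-\frac1{T+1}\int\log D_f\,dy.$$
Any continuous $f\ge0$ with integrable logarithm may serve as a test function for the supremum. Indeed, $J_0(f+\varepsilon)\to J_0(f)$ by monotone convergence.

### A. The One-Shot Window

Let $T=1$. Normalize $\int f\,dx=1$, and put $V(x)=\int_0^xf$. By Jensen's inequality,
$$J_0(f)=\int_0^1\log\frac{V'}{\sqrt{V(1-V)}}\,dx\le\log\int_0^1\frac{dv}{\sqrt{v(1-v)}}=\log\pi.$$
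Equality holds for $V(x)=\sin^2(\pi x/2)$. Thus $\Delta_1=\log\pi-1$.

### B. The Rate Function

The Cramér rate function of the uniform law is
$$\Lambda(u)=-\min_{k\in\mathbb R}\log\int_0^1e^{k(v-u)}dv,\qquad0<u<1.\tag{16}$$
It is smooth, convex and symmetric about $1/2$, where it vanishes. It tends to infinity at both endpoints. The minimum in (16) is attained at $k=\Lambda'(u)$.

For $k>0$, put $n(k)=1/(e^k-1)$ and $m(k)=1/k-n(k)$. Then $m(k)$ is the mean of the density proportional to $e^{-kv}$ on $[0,1]$. It decreases from $1/2$ to $0$, and $\Lambda'(m(k))=-k$. By Tonelli's theorem,
$$\int_0^1\Lambda\,du=-2\int_0^{1/2}u\Lambda'(u)\,du=\int_0^\infty m(k)^2\,dk.$$
The last integral is classical, and we evaluate it for completeness. From $n^2=-n'-n$,
$$m^2=m'+\frac{2m-e^{-k}}k-\Big(n-\frac{e^{-k}}k\Big).$$
The integral of $m'$ is $-1/2$, and that of the last bracket is $\gamma$. For $0<s<1$, we have $\int_0^\infty k^{s-1}m\,dk=-\Gamma(s)\zeta(s)$ [8, Section 2.7]. The middle term therefore integrates to $\lim_{s\downarrow0}-\Gamma(s)(2\zeta(s)+1)=\log2\pi$. Hence
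$$\int_0^1\Lambda\,du=\Delta_\infty.\tag{17}$$

### C. Lower Bound

Take $f(x)=e^{-T\Lambda(x/T)}$. Let $y=(T+1)u$ and $k=\Lambda'(u)$. The tangent to $\Lambda$ at $u$ gives
$$f(y-v)\le e^{-T\Lambda(u)+k(v-u)},\qquad0\le v\le1.$$
Integration in $v$ gives $D_f(y)\le e^{-(T+1)\Lambda(u)}$. By (17),
$$J_0(f)\ge-T\Delta_\infty+(T+1)\Delta_\infty=\Delta_\infty.$$
This is the first inequality in (8).

### D. Upper Bound for Log-Concave Functions

Put $\kappa=\Delta_\infty+\log(1+1/T)$. Let $\mathcal L$ be the set of log-concave $f:(0,T)\to(0,1]$ with integrable logarithm. For $f\in\mathcal L$, define
$$U_f(x)=\int_0^1\frac{dv}{D_f(x+v)}.$$
The function $D_f$ is a convolution of log-concave functions, so it is log-concave [9]. Hölder's inequality then shows that $U_f$ is log-convex. By Tonelli's theorem, $\int fU_f\,dx=T+1$.

Let $k$ be a supergradient of $\log D_f$ at $(T+1)u$. Then $D_f(Tu+v)\le D_f((T+1)u)\,e^{k(v-u)}$, and (16) gives
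$$U_f(Tu)\ge\frac{e^{-\Lambda(u)}}{D_f((T+1)u)}.$$
Take logarithms and integrate in $u$. By (17) and Jensen's inequality,
$$J_0(f)\le\Delta_\infty+\frac1T\int\log(fU_f)\,dx\le\kappa,\qquad f\in\mathcal L.\tag{18}$$
Since $D_f\le1$, this also shows that $\log D_f$ is integrable.

### E. Upper Bound for General Functions

We use an iteration of Sinkhorn type. The idea of propagating log-concavity through such an iteration is taken from Fathi, Gozlan and Prod'homme [10].

Fix $0<\theta<1$, put $\beta=\theta\alpha_T$, and define
$$\Psi(f)=\int(f-\log f)\,dx+\beta\int\log D_f\,dy.$$
For $f\in\mathcal L$, (18) gives
$$\Psi(f)\ge-(1-\theta)\int\log f\,dx-\theta T\kappa\ge-\theta T\kappa.\tag{19}$$

Set $f_0=1$ and $f_{n+1}=1/(1+\beta U_{f_n})$. The update preserves order and $f_1\le f_0$, so the sequence decreases. Suppose that $f_n\in\mathcal L$. Then $f_{n+1}$ is log-concave, because sums of log-convex functions are log-convex. Moreover,
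$$0\le\log(f_n/f_{n+1})\le f_n+\beta f_nU_{f_n},$$
and the right-hand side is integrable. Thus every $f_n$ belongs to $\mathcal L$.

The inequality $\log t\le t-1$, applied to $D_g/D_{f_n}$, gives
$$\Psi(g)\le\int\big[g(1+\beta U_{f_n})-\log g\big]dx+\beta\int(\log D_{f_n}-1)\,dy.$$
Equality holds at $g=f_n$, and the right-hand side is minimized at $g=f_{n+1}$. Hence $\Psi(f_n)$ is nonincreasing. By (19), $\int\log f_n\,dx$ is bounded below. By (18), so is $\int\log D_{f_n}\,dy$.

Monotone convergence now shows that $f_*=\lim f_n$ has integrable logarithm and satisfies
$$\Psi(f_*)\ge-\theta T\kappa,\qquad f_*(1+\beta U_{f_*})=1\quad\text{a.e.}$$

Let $f\in\mathcal P$ and $h=\log(f/f_*)$. Use $f-f_*\ge f_*h$, and use (14) with $f_*$ in place of $w$. This gives
$$\Psi(f)-\Psi(f_*)\ge\int(f_*-1+\beta f_*U_{f_*})\,h\,dx=0.$$
Fubini's theorem applies here because $h$ is integrable and $\beta f_*U_{f_*}\le1$.

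Thus $\Psi(f)\ge-\theta T\kappa$ on all of $\mathcal P$. Letting $\theta\uparrow1$ gives $TJ_0(f)\le T\kappa+\int f\,dx$. Replacing $f$ by $\varepsilon f$ and letting $\varepsilon\downarrow0$ gives $J_0(f)\le\kappa$, the second inequality in (8). The third follows from $\log(1+1/T)<1/T\le2/(T+1)$.

## Appendix D: Proof of Lemma 2

The upper bound is immediate. For the lower bound, multiply (3) by $w$, integrate over $[0,x]$, and exchange the integrals. We obtain
$$Q(x):=x-W(x)-\int_0^x\psi(D)\,dy=\int_x^{x+1}\psi(D(y))\,\frac{W(x)-W(y-1)}{W(y)-W(y-1)}\,dy.\tag{20}$$
At $x=T$, this reads
$$S+\int\psi(D)\,dy=T.\tag{21}$$

Put $\bar\psi=\int_{T/2}^{T/2+1}\psi(D)\,dy>0$. At $x=T/2$, the fractions in (20) at $y$ and at $T+1-y$ add up to one, by symmetry. Hence $Q(T/2)=\bar\psi/2$. Also $Q(0)=0$, and $Q'=1-w-\psi(D)$ is nonincreasing on $[0,T/2]$. By concavity,
$$Q(x)\ge\bar\psi x/T,\qquad0\le x\le T/2.\tag{22}$$

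Now let $0<x\le T/2$. The fraction in (20) is at most $W(x)/W(y)$. For $y\le T/2$, Lemma 1 gives $\psi(D(y))\le\bar\psi$. For $y\ge T/2$, we have $W(y)\ge S/2$. Therefore
$$Q(x)\le\bar\psi\,W(x)G(x),\qquad G(x):=\int_x^{T/2}\frac{dy}{W(y)}+\frac2S.\tag{23}$$

Together, (22) and (23) give $-G'=1/W\le TG/x$. So $x^TG(x)$ is nondecreasing, and $G(x)\le(2/S)(T/(2x))^T$. It follows that
$$W(x)\ge\frac x{TG(x)}\ge\frac S4\Big(\frac{2x}T\Big)^{T+1}.$$
Since $D(y)\ge W(\ell(y))\ge W(\ell(y)/2)$, this proves (9).

## Appendix E: Proofs of Theorems 3 and 4

Put $a=1/(T+1)$. For all $z>0$,
$$\int\frac{dy}{1+bz\ell^{T+1}}\le\frac{T-1}{1+bz}+\frac2{(bz)^{a}}\int_0^\infty\frac{dt}{1+t^{T+1}}\lesssim z^{-a},\tag{24}$$
$$\int\frac{dy}{1+z\ell}=\frac{T-1}{1+z}+\frac{2\log(1+z)}z.\tag{25}$$

### A. Proof of Theorem 3

Here $1/2\le\alpha\le2$, so Lemma 1 gives $z:=pS\ge1/3$ and $pc\ge1/3$. Equation (21) becomes
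$$\frac zp+(T+1)\delta=\alpha\int\frac{dy}{1+pD}.\tag{26}$$
By (9) and (24), the right-hand side is $\lesssim z^{-a}$. We prove the matching lower bound.

Let $0\le x\le1/4$. Then $D(x)=W(x)$ and $\ell(x+1)\ge3/4$. By (9), $L'(D(x+1))\le\alpha/D(x+1)\lesssim1/S$. Differentiating (3) gives
$$\frac d{dx}\big[L(W(x))-\log w(x)\big]=w(x)L'(D(x+1))\lesssim\frac{w(x)}S.$$
Integration from $x$ to $1/4$ yields
$$w(x)\lesssim w(1/4)\left(\frac{1+pW(x)}{1+pW(1/4)}\right)^{\alpha}.$$
Monotonicity of $w$ on $[1/4,1/2]$ gives $w(1/4)\le4S$, and (9) gives $W(1/4)\gtrsim S$. Since $\alpha\ge1-a$, we conclude that
$$w(x)\lesssim Sz^{a-1}(1+pW(x))^\alpha.$$
Substitute $t=pW(x)$, and note that $pW(1/4)\gtrsim1$. Then
$$\int_0^{1/4}\frac{dx}{1+pW(x)}\gtrsim z^{-a}\int_0^{pW(1/4)}\frac{dt}{(1+t)^{3}}\gtrsim z^{-a}.$$

Thus (26) gives $z/p+\delta\asymp z^{-a}$, that is, $z^{1+a}/p+\delta z^a\asymp1$. Both terms are bounded above, and at least one is bounded below. Hence $z\asymp\min\{p^{1/(1+a)},\delta^{-1/a}\}$. Together with (9), this proves (10).

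For $z'=pc$, equations (5) and (25) give
$$\frac{z'}p+\delta\asymp\frac{\log(2+z')}{z'}.$$
The same reasoning, applied to the two terms on the left, proves (11).

### B. Proof of Theorem 4

For the lower bound, take $p=\rho/2$ and $\delta=p^{-1/(T+2)}$ in Theorem 3. The total SNR is at most $\rho$, and
$$pD(y)\gtrsim p^{(T+1)/(T+2)},\qquad pc\lesssim p^{1/(T+2)}\log\rho.$$

For the upper bound, take any load and fading law with $\alpha\mathrm E\{M\}\le\rho$. Put $r=S/c$, so that $D(y)/c\le r$. The right-hand side of (12) is bounded away from zero. We may therefore assume $r\ge r_0$, where $r_0\ge2T$ is a large constant depending only on $T$. Define
$$g_1(z)=\int\frac{dy}{1+brz\ell^{T+1}},\qquad g_2(z)=\int\frac{dy}{1+z\ell}.$$
Subtracting (5) from (21) and applying (9), we obtain
$$(r-T)c\le\alpha\mathrm E\{g_1(Mc)-g_2(Mc)\}.\tag{27}$$
We now locate the values of $z$ for which $g_1(z)>g_2(z)$.

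If $0\le z\le1$, then
$$T+1-g_1(z)\ge z\int\frac{br\ell^{T+1}}{1+br\ell^{T+1}}\,dy\ge Tz\ge T+1-g_2(z).$$
The middle inequality holds for large $r_0$, because the integral tends to $T+1$ as $r\to\infty$. So $g_1\le g_2$ on $[0,1]$.

If $z>1$ and $g_1(z)>g_2(z)$, then (24) and (25) give $(rz)^{-a}\gtrsim z^{-1}\log(1+z)$. Equivalently,
$$z\gtrsim r^{1/T}\,[\log(1+z)]^{(T+1)/T}.$$
This first implies $z\gtrsim r^{1/T}$, and hence $\log(1+z)\gtrsim\log r$ for large $r_0$. Substituting back gives $z\ge z_0$, where
$$rz_0\asymp(r\log r)^{(T+1)/T}.$$

For $z\ge z_0$, (24) gives $g_1(z)\lesssim r^{-a}z_0^{-1-a}z$. The positive part of $g_1(z)-g_2(z)$ therefore obeys this linear bound for every $z\ge0$. Inserting it in (27) and using $r-T\ge r/2$, we find
$$rc\lesssim r^{-a}z_0^{-1-a}c\rho.$$
Hence
$$(r\log r)^{(T+2)/T}\asymp(rz_0)^{1+a}\lesssim\rho,$$
which gives $r\lesssim\rho^{T/(T+2)}/\log\rho$.
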